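# Belief propagation is asymptotically exact on random Bayesian networks with convergent state frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate inference in Bayesian networks (BNs) is NP-hard in the worst case. We study its average case on the random BNs of Chen and Pearl. The indegree bound $k$ and the number of states are fixed, and the probability tables are drawn independently from a fixed law. The evidence is a sample from the network, with each node revealed with a fixed probability $p>0$. We assume that the state frequencies of the sample converge as the network grows. This holds for every law on binary tables and for every law whose rows have a common mean.

We prove that the average error of the posterior marginals computed by $R$ rounds of loopy belief propagation tends to zero as the number of nodes $n$, and then $R$, tend to infinity. The tables may be asymmetric, arbitrarily strong, or deterministic. If the limiting frequencies take finitely many values, the limiting error is $O(\exp(-p^k\sqrt R/4))$. Under the convergence assumption, linear time also suffices to estimate the log-probability of the evidence within $\varepsilon n$ and to sample the posterior within relative entropy $\varepsilon n$, both in expectation. Finally, we show that without that assumption every local inference rule can fail.

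## 1 INTRODUCTION

The main use of a Bayesian network (BN) is to compute posterior probabilities given evidence. This task is NP-hard, even approximately (Cooper, 1990; Dagum and Luby, 1993). Nevertheless, the polytree algorithm of Pearl (1988), known as belief propagation (BP), is often accurate on networks with many loops (Murphy et al., 1999). Chen and Pearl (2014) introduced a model of large random BNs with bounded indegree in order to study BN algorithms on average. They analyzed graphical tasks such as moralization and d-separation, and did not treat inference.

In this paper, we equip their model with independent random tables and with evidence sampled from the network at a fixed positive density. We show that BP is then asymptotically exact at almost all nodes, provided the state frequencies converge. The proviso is automatic for binary variables and for tables with identically distributed rows. There is no threshold in the strength of the tables or in the density of the evidence. Under the same assumptions we obtain linear-time approximations of the log-likelihood and of posterior sampling. We also give a six-state example with oscillating frequencies on which every local rule fails.

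The proof uses the order of the nodes, although the algorithm does not. We compare BP with an oracle that is told the true values of distant nodes. Old nodes have more children than young ones, so BP at an old node can know as much as the oracle at a younger node. We measure the advantage of the oracle by this difference in age, and show that it shrinks geometrically.

Classical guarantees for loopy BP require weak interactions (Tatikonda and Jordan, 2002). Treewidth methods cover only a limited range of random BNs (Gao, 2003), and the bounds of Kearns and Saul (1998) rely on large indegree. For essentially the present graphs, Janson (2023) determined the size of ancestral sets, and Briend et al. (2023) studied recovery of the roots under noisy majority. Hajek and Sankagiri (2019) derived message passing for communities in growing graphs.

The closest results concern the irrelevance of distant values on regular and Poisson trees (Abbe et al., 2021). This property holds for all symmetric binary pairwise models (Yu and Polyanskiy, 2022). For Potts models it holds at low and at high signal strength, but can fail in between (Gu and Polyanskiy, 2023). From Abbe et al. and from Gu and Polyanskiy we take the use of Bhattacharyya coefficients to compare ordered channels. Geometry is known to help inference on amenable graphs (El Alaoui and Montanari, 2019) and in spatially coupled codes (Kudekar et al., 2011). Our comparison of shifted solutions is inspired by spatial coupling and by the sliding method of Berestycki and Nirenberg (1991).

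## 2 THE MODEL

Fix an integer $k\ge1$, a set $\Sigma$ of $q$ states, and $0<p<1$. A *table* is a stochastic matrix $Q(a\mid x)$, where $a\in\Sigma$ and $x\in\Sigma^k$. Fix a law $\mathcal Q$ on tables.

**Definition 1.** *(Random Bayesian Network with Evidence)* The nodes are $1,\dots,n$. Independently, each node $v$ chooses as its parents a uniformly random subset of $\{1,\dots,v-1\}$ of size at most $k$, lists them in uniformly random order, and draws a table $Q_v$ from $\mathcal Q$. A node with $i<k$ parents draws its table from an arbitrary fixed law $\mathcal Q_i$ instead. Let $X$ be a sample from this BN, and let $O$ contain each node independently with probability $p$. The *input* consists of the graph, the tables, $O$, and $X_O$. The conditional law of $X_v$ given the input is denoted by $\beta_v$.

Up to relabeling, the graph is that of Chen and Pearl (2014). Node $v$ has fewer than $k$ parents with probability $O(1/v)$. We regard the networks for different $n$ as initial segments of one infinite network.

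**Definition 2.** *(Settling)* Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$. The network *settles* if $\mu_n$ converges almost surely to a possibly random limit $\mu$.

A node whose parents have independent values with law $\nu$ has law
$$F(\nu)(a)=\sum_{x\in\Sigma^k}\mathbb E[Q(a\mid x)]\,\nu(x_1)\cdots\nu(x_k).$$

**Theorem 1.** *(Settling Networks)* If the network settles, then $F(\mu)=\mu$ almost surely. It settles if (a) the mean table $\mathbb E[Q]$ has identical rows, or (b) $q=2$. The limit is constant in case (a). It takes finitely many values in case (b), unless $F$ is the identity.

For example, (a) covers rows drawn from a common Dirichlet law, and uniformly random deterministic functions. Case (b) covers noisy-OR, majority, parity, and all their mixtures.

Now we specify BP. Let $\phi_v(a)=0$ if $v\in O$ and $X_v\ne a$, and let $\phi_v(a)=1$ otherwise. Start with $\lambda^0_{u\to v}\equiv1$ and $\pi^0_v=\hat\nu$, where $\hat\nu$ is the empirical distribution of $X_O$. Writing $\mathrm{ch}(v)$ for the children of $v$, put
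$$d^r_v=\phi_v\prod_{u\in\mathrm{ch}(v)}\lambda^r_{u\to v},\qquad m^r_{w\to v}=\pi^r_w\,\phi_w\prod_{u\in\mathrm{ch}(w)\setminus\{v\}}\lambda^r_{u\to w}.$$
If $v$ has parents $w_1,w_2,\dots$, the updates are
$$\pi^{r+1}_v(a)=\sum_xQ_v(a\mid x)\prod_im^r_{w_i\to v}(x_i),$$
$$\lambda^{r+1}_{v\to w_i}(a)=\sum_{x:\,x_i=a}\ \sum_cQ_v(c\mid x)\,d^r_v(c)\prod_{l\ne i}m^r_{w_l\to v}(x_l).$$
The output $\hat\beta_v$ is the normalization of $\pi^R_vd^R_v$, or the uniform law if this is undefined. Computing all outputs takes $O(Rn)$ arithmetic operations. Let $\|\cdot\|$ denote total variation distance, and define the *average error*
$$\mathrm{err}_{n,R}=\frac1n\sum_v\mathbb E\|\beta_v-\hat\beta_v\|.$$

**Theorem 2.** *(Exactness)* If the network settles, then
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathrm{err}_{n,R}=0.$$
If in addition $\mu$ takes finitely many values, there is a constant $C$, depending only on the model, such that
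$$\limsup_{n\to\infty}\mathrm{err}_{n,R}\le C\exp(-p^k\sqrt R/4).$$

**Theorem 3.** *(Likelihood and Sampling)* Suppose the network settles, and let $\varepsilon>0$. Let $P_O$ be the probability that the BN assigns to the evidence. A randomized algorithm with $O(n)$ arithmetic operations outputs a number $\hat P$ and a configuration $\hat X$ such that, for all large $n$,
$$\mathbb E|\ln\hat P-\ln P_O|\le\varepsilon n,\qquad \mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\text{input})\,\big\|\,\mathrm{Law}(\hat X\mid\text{input})\big)\le\varepsilon n.$$

A *family* is a node together with its parents. The *$R$-ball* of $v$ is built from $v$ in $R$ rounds, each adding all families that contain a node already found. A rule is *$R$-local* if its output at $v$ depends only on the whole graph, all the evidence, and the tables of the families in that ball. BP with $R$ rounds is $R$-local.

**Theorem 4.** *(Oscillation)* For $k=4$, $q=6$ and $p=10^{-3}$, there are table laws and a constant $c>0$ such that, for every $R$, every $R$-local rule has average error at least $c$ for infinitely many $n$.

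## 3 MATHEMATICAL TOOLS

We use the comparison of experiments of Blackwell (1953). An *experiment* $W$ produces a random output whose law depends on a state $a\in\Sigma$. Let $\ell=(\ell_a)$ be the densities of these laws with respect to a common measure $\rho$. For a continuous, concave, positively homogeneous function $\Phi$ on $\mathbb R_+^\Sigma$, put $\Phi[W]=\int\Phi(\ell)\,d\rho$.

Write $W\preceq W'$, meaning that $W'$ is at least as informative, if $\Phi[W]\ge\Phi[W']$ for all such $\Phi$. We identify experiments that dominate each other. By Jensen's inequality, discarding part of the output gives a smaller experiment. The smallest experiment $\mathbf 0$ reveals nothing, and the largest experiment $\mathbf 1$ reveals the state.

We need three constructions.

- The *product* $W\otimes W'$ runs both experiments independently.
- A *mixture* chooses an experiment independently of the state, and reports both the choice and its output.
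- The *Poisson product* $\Pi_JC$ of experiments $C(u)$, $u\in J$, samples a Poisson process of rate $k$ on the interval $J$, and reports its points $u$ with independent outputs of $C(u)$.

Mixtures preserve $\preceq$, because $\Phi[\cdot]$ is linear under mixing. So does every construction whose density vector, with the other outputs fixed, is a nonnegative linear function of the density vector of each input. Indeed, composing $\Phi$ with such a function preserves concavity and homogeneity. In particular, all three constructions preserve $\preceq$.

The Bhattacharyya coefficients $Z_{ab}[W]=\int\sqrt{\ell_a\ell_b}\,d\rho$ lie in $[0,1]$. They equal $1$ exactly when $a$ and $b$ give the same output law. They satisfy
$$Z_{ab}[W\otimes W']=Z_{ab}[W]\,Z_{ab}[W'],\qquad Z_{ab}[\Pi_JC]=\exp\Big(-k\int_J\big(1-Z_{ab}[C(u)]\big)du\Big).\tag{1}$$
For $W\preceq W'$, define
$$\Delta(W,W')=\sum_{a,b}\big(Z_{ab}[W]-Z_{ab}[W']\big).$$
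Every term is nonnegative, and $\Delta$ is additive along chains. The next lemma is proved in the Appendix.

**Lemma 1.** *(Concavity)* Let $W\preceq W'$.

(i) For $f,g\in\mathbb R_+^\Sigma$ and $\Psi(\ell)=\sqrt{(f\cdot\ell)(g\cdot\ell)}$,
$$\Psi[W]-\Psi[W']\le\sum_{c,d:\ f_cg_d\ne f_dg_c}\sqrt{f_cg_d}\,\big(Z_{cd}[W]-Z_{cd}[W']\big).$$

(ii) If $W$ reports part of the output of $W'$, then under any prior the two posteriors satisfy $\mathbb E\|\beta-\beta'\|\le\sqrt{q\,\Delta(W,W')}$.

## 4 BASIC PROPERTIES

In this section, we prove Theorem 1 and reduce Theorem 2 to a statement about trees.

### 4.1 State Frequencies

The argument is standard for urn processes (Hill et al., 1980). Given everything about the first $n$ nodes, $X_{n+1}$ has law $F(\mu_n)+O(1/n)$. Hence
$$\mu_{n+1}-\mu_n=\frac{F(\mu_n)-\mu_n+\xi_{n+1}+O(1/n)}{n+1},\tag{2}$$
where the $\xi_n$ are bounded martingale differences. The strong law for martingales gives $\mu_n-\frac1n\sum_{t<n}F(\mu_t)\to0$ almost surely. So every limit is a fixed point of $F$. In case (a), $F$ is constant, and convergence follows.

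In case (b), regard $\mu_n$ as a number. The series $\sum_n(\xi_{n+1}+O(1/n))/(n+1)$ converges almost surely. Suppose $\liminf\mu_n<\limsup\mu_n$. Choose an interval strictly between these numbers on which the polynomial $F(z)-z$ does not change sign. The steps in (2) and the tails of the series tend to zero, so this interval is crossed only finitely often in one of the two directions. This is a contradiction. Finally, $F(z)-z$ has finitely many roots unless it vanishes identically. This proves Theorem 1. ∎

### 4.2 Neighborhoods

The *age* of node $v$ is $\ln(n/v)$. A ball is a *tree* if its node–family incidence graph is a tree. Its *boundary* consists of the nodes first found in round $R$.

Define a random tree $T_R(s)$ by starting from a root of age $s$ and expanding the newly created nodes for $R$ rounds. A node $w$ of age $t$ is expanded as follows, with all choices independent.

1. Unless the family of $w$ is already present, give $w$ a list of $k$ parents, each of age $t+\mathrm{Exp}(1)$.
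2. Give $w$ new children at the points of a Poisson process of rate $k$ on $[0,t]$. A child of age $u$ has $w$ in a uniformly random position of its parent list, and has $k-1$ other parents, each of age $u+\mathrm{Exp}(1)$.

Given a distribution $\mu$, give the parentless nodes independent values with law $\mu$. All these nodes are on the boundary. Draw the tables, the other values, and the evidence as in Definition 1. Call the result $T_R(s,\mu)$.

**Lemma 2.** *(Neighborhood Limit)* Fix $R\ge1$. The $R$-ball of a uniformly random node converges in distribution to $T_R(s)$, where $s\sim\mathrm{Exp}(1)$. If the network settles, then the ball with its tables, values and evidence, jointly with $\hat\nu$, converges in distribution to $(T_R(s,\mu),\mu)$. Here $\mu$ has the law of the limiting frequencies and is independent of $s$.

The proof is in the Appendix. The first assertion is a uniform attachment counterpart of the local limit of Berger et al. (2014).

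For fixed $\mu$, let $\beta^-$ be the posterior of the root of $T_R(s,\mu)$ given the tree, the tables and the evidence. Let $\beta^+$ be its posterior when the boundary values are also given. Section 5 proves the following.

**Proposition 3.** *(Boundary Irrelevance)* For every fixed point $\mu$ of $F$, there is a constant $C(\mu)$ such that, for all $s\ge0$ and $R\ge1$,
$$\mathbb E\|\beta^+-\beta^-\|\le C(\mu)\exp(-p^k\sqrt R/4).$$

*Proof of Theorem 2.* In the finite network, let $\beta_v^+$ be the law of $X_v$ given the input and the values on the boundary of its ball. Then $\beta_v=\mathbb E[\beta_v^+\mid\text{input}]$, and $\hat\beta_v$ is a function of the input. By Jensen's inequality,
$$\mathbb E\|\beta_v-\hat\beta_v\|\le\mathbb E\|\beta^+_v-\hat\beta_v\|.$$

Every table that involves an interior node belongs to the ball. So $\beta_v^+$ is given by the same formula as $\beta^+$. When the ball is a tree, exactness of BP on polytrees (Pearl, 1988) shows that $\hat\beta_v$ is given by the formula for $\beta^-$, with $\hat\nu$ in place of $\mu$.

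Both formulas are continuous in the tables and the prior wherever their normalizing constants are positive. In the limit these constants are almost surely positive, since the realized configuration has positive weight. Lemma 2 and Proposition 3 therefore give
$$\limsup_n\mathrm{err}_{n,R}\le\mathbb E\min\big\{1,\ C(\mu)\exp(-p^k\sqrt R/4)\big\}.$$
Both claims follow, the first by dominated convergence. ∎

## 5 BELIEF PROPAGATION ANALYSIS

In this section, we prove Proposition 3. Fix $\mu$ with $F(\mu)=\mu$, and put $\theta=p^k$. Given the tree, and averaging over the tables, the parents of any node are independent. By induction, every node has law $\mu$. We may therefore replace $\Sigma$ by the support of $\mu$.

### 5.1 The Recursion

Let $E$ be the experiment that reveals the state with probability $p$ and otherwise reveals nothing.

Suppose a node is observed through its table $Q\sim\mathcal Q$ and an experiment $M$ at each parent. Call the resulting experiment $\mathrm{Up}(M)$. If the parents' outputs have density vectors $\ell^1,\dots,\ell^k$, its density at state $a$ is
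$$\frac1{\mu(a)}\sum_xQ(a\mid x)\prod_i\mu(x_i)\,\ell^i_{x_i}.\tag{3}$$

Suppose instead that a node is observed through one child. We see the node's uniformly random position $i$ in the child's parent list, the child's table, an experiment $M$ at each other parent, and an experiment $D$ at the child. Call this $\mathrm{Ch}(M,D)$. If $\ell^0$ is the density vector of $D$, its density at $a$ is
$$\sum_{x:\,x_i=a}\ \sum_cQ(c\mid x)\,\ell^0_c\prod_{l\ne i}\mu(x_l)\,\ell^l_{x_l}.\tag{4}$$
Both constructions preserve $\preceq$, by Section 3.

A *profile* assigns an experiment to each age $s\ge0$. Profiles are multiplied and compared pointwise, and $\Delta$ between profiles denotes the supremum over $s$. For a profile $M$, let $\overline M(s)$ be the mixture of $M(s+t)$ with $t\sim\mathrm{Exp}(1)$.

Consider the data within $r$ rounds of a node of age $s$. Let $U_r(s)$ be the part reached through its parents. Let $D_r(s)$ be its own evidence together with the part reached through its children. These parts are independent given the node's value. The construction of the tree gives
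$$\begin{aligned}M_r&=U_r\otimes D_r,\qquad U_{r+1}(s)=\mathrm{Up}\big(\overline M_r(s)\big),\\ D_{r+1}(s)&=E\otimes\Pi_{[0,s]}\mathrm{Ch}\big(\overline M_r,D_r\big).\end{aligned}\tag{5}$$

Without the boundary values, the initial condition is $(U_0^-,D_0^-)=(\mathbf 0,E)$. With them, it is $(U_0^+,D_0^+)=(\mathbf 1,\mathbf 1)$. By induction, the first sequence increases in $r$, the second decreases, and the first stays below the second. By Lemma 1(ii), it suffices to prove
$$\Delta(M_R^-,M_R^+)=O\big(\exp(-\theta\sqrt R/2)\big).\tag{6}$$

### 5.2 Sweeps

Let $C^*=\mathrm{Ch}(\mathbf 1,\mathbf 1)$ and $P(t)=\Pi_{[0,t]}C^*$. Note that $P(t)\otimes P(t')=P(t+t')$.

A child and its $k-1$ other parents are all observed with probability $\theta$. So if $M,D\succeq E$, then $\mathrm{Ch}(M,D)$ dominates the mixture of $C^*$ and $\mathbf 0$ with weights $\theta$ and $1-\theta$. It is also dominated by $C^*$. Poisson thinning now shows that, for all profiles $M,D\succeq E$,
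$$P(\theta|J|)\preceq\Pi_J\mathrm{Ch}(\overline M,D)\preceq P(|J|).\tag{7}$$

Call a profile $D$ *admissible* if $A_0\preceq D\preceq B_0$, where
$$A_0(s)=E\otimes P(\theta s),\qquad B_0(s)=E\otimes P(s).$$

We bound (5) by a slower schedule, which holds $D$ fixed while it recomputes $U$ from scratch. Fix an integer $m\ge1$. For admissible $D$, define
$$V_0^-=\mathbf 0,\qquad V_0^+=\mathbf 1,\qquad V_{i+1}^\pm=\mathrm{Up}\big(\overline{V_i^\pm\otimes D}\big),\qquad M^\pm[D]=V_m^\pm\otimes D.$$
The two *sweeps* of $D$ are
$$S^\pm D(s)=E\otimes\Pi_{[0,s]}C^\pm[D],\qquad\text{where }C^\pm[D]=\mathrm{Ch}\big(\overline{M^\pm[D]},D\big).$$
Sweeps are monotone and satisfy $S^-D\preceq S^+D$. By (7), they preserve admissibility. Put $A_{i+1}=S^-A_i$ and $B_{i+1}=S^+B_i$.

By (7), $D_1^-\succeq A_0$. Suppose $D_r^-\succeq A_i$. The same then holds at all later rounds. Induction on $j$ gives $U^-_{r+j}\succeq V_j^-$, with $V_j^-$ computed from $A_i$. Hence $M^-_{r+m}\succeq M^-[A_i]$ and $D^-_{r+m+1}\succeq A_{i+1}$. The same argument with the order reversed applies to the $+$ sequence. Therefore
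$$M^-[A_m]\preceq M_R^-\preceq M_R^+\preceq M^+[B_m]\qquad\text{for }R\ge(m+1)^2.\tag{8}$$

### 5.3 Contraction of the Lag

Say that a profile $H$ *lags $B$ by at most $\alpha$* if $B(s)\preceq H(s+\alpha)$ for all $s\ge0$. The following lemma is the main step.

**Lemma 4.** *(Lag Contraction)* Let $H$ and $B$ be admissible. If $H$ lags $B$ by at most $\alpha$, then $S^+H$ lags $S^+B$ by at most $(1-\theta)\alpha$.

*Proof.* The constructions $\mathrm{Up}$ and $\mathrm{Ch}$ do not depend on age, and $M\mapsto\overline M$ commutes with shifts of age. Both sweeps start from $V_0^+=\mathbf 1$. So the hypothesis passes through each step of the sweep, and
$$C^+[B](u)\preceq C^+[H](u+\alpha)\qquad\text{for all }u\ge0.$$

Let $t=s+(1-\theta)\alpha$. If $s\ge\theta\alpha$, then $t-\alpha=s-\theta\alpha\ge0$. Using both sides of (7),
$$\begin{aligned}\Pi_{[0,t]}C^+[H]&=\Pi_{[\alpha,t]}C^+[H]\otimes\Pi_{[0,\alpha]}C^+[H]\\&\succeq\Pi_{[0,s-\theta\alpha]}C^+[B]\otimes P(\theta\alpha)\\&\succeq\Pi_{[0,s]}C^+[B].\end{aligned}$$
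If $s<\theta\alpha$, then $\theta t\ge s$, and (7) gives
$$\Pi_{[0,t]}C^+[H]\succeq P(s)\succeq\Pi_{[0,s]}C^+[B].$$
In both cases, multiplying by $E$ completes the proof. ∎

### 5.4 Stability

The profile $A_0$ need not lag $B_0$ by any finite amount. We will repair this by changing $A_0$ at large ages, so we need to bound the effect of such a change.

Write $a\sim b$ if $Z_{ab}[C^*]=1$. By (4), this means that almost every table is unchanged when $a$ is replaced by $b$ in any one parent position. It is an equivalence relation. Let $\Delta^\circ$ be the part of the sum $\Delta$ over inequivalent pairs. Put
$$\gamma=k\theta\min_{a\not\sim b}\big(1-Z_{ab}[C^*]\big)>0,$$
with $\gamma=1$ if all states are equivalent. By (1), every admissible $D$ satisfies
$$Z_{ab}[D(s)]\le e^{-\gamma s}\quad(a\not\sim b),\qquad Z_{ab}[D(s)]=Z_{ab}[E]\quad(a\sim b).\tag{9}$$

**Lemma 5.** *(One Family)* Let $K=kq^2$. For experiments $M\preceq M'$ and $D\preceq D'$,
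$$\Delta\big(\mathrm{Up}(M),\mathrm{Up}(M')\big)\le K\Delta^\circ(M,M'),$$
$$\Delta\big(\mathrm{Ch}(M,D),\mathrm{Ch}(M',D')\big)\le K\big(\Delta(M,M')+\Delta(D,D')\big).$$

*Proof.* Each construction has $k$ input experiments. Replace them one at a time, say $W$ by $W'$. Let $\omega$ collect the table, the position if there is one, and the other inputs' outputs.

By (3) and (4), the density at state $a$ has the form $f^a(\omega)\cdot\ell$, where $\ell$ is the density vector of the input being replaced and $f^a\ge0$. The total probability is one, so $\sum_c\int f^a_c\,d\omega=1$. By Cauchy–Schwarz, $\int\sqrt{f_c^af_d^b}\,d\omega\le1$.

Apply Lemma 1(i) to $f^a$ and $f^b$, and integrate over $\omega$. The coefficient $Z_{ab}$ of the result decreases by at most $\Delta(W,W')$.

In (3), the ratio $f_c^a/\mu(c)$ depends on $c$ only through its equivalence class. So $f_c^af_d^b=f_d^af_c^b$ whenever $c\sim d$, and the bound improves to $\Delta^\circ(W,W')$. Summing over the pairs $(a,b)$ and the $k$ inputs proves the lemma. ∎

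**Lemma 6.** *(One Sweep)* Let $\kappa=K/\gamma$ and $\eta_m=\kappa^m/m!$. There is a constant $\Lambda\ge2$, independent of $m$, such that for all admissible $D\preceq D'$,
$$\max\big\{\Delta(M^-[D],M^+[D']),\ \Delta(S^-D,S^+D')\big\}\le\Lambda\big(\Delta(D,D')+\eta_m\big).$$

*Proof.* Let $\varepsilon=\Delta(D,D')$. Compute $V_i^-$ from $D$ and $V_i^+$ from $D'$, and put $h_i(s)=\Delta(V_i^-(s),V_i^+(s))$. For each pair of states,
$$Z[V^-_i]Z[D]-Z[V_i^+]Z[D']=\big(Z[V_i^-]-Z[V_i^+]\big)Z[D]+Z[V_i^+]\big(Z[D]-Z[D']\big).$$
By (1) and (9), the experiments $V_i^-\otimes D$ and $V_i^+\otimes D'$ at age $s$ therefore satisfy
$$\Delta\le\varepsilon+h_i(s),\qquad\Delta^\circ\le\varepsilon+e^{-\gamma s}h_i(s).\tag{10}$$

Lemma 5 gives $h_{i+1}\le K\varepsilon+\mathcal Th_i$, where
$$\mathcal Th(s)=K\int_0^\infty e^{-t}e^{-\gamma(s+t)}h(s+t)\,dt.$$
This positive linear operator sends $e^{-i\gamma s}$ to $Ke^{-(i+1)\gamma s}/(1+(i+1)\gamma)$. Hence $\mathcal T^i1\le\kappa^i/i!$. Since $h_0\le q^2$, we obtain $h_m\le Ke^\kappa\varepsilon+q^2\eta_m$. By (10),
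$$\Delta(M^-[D],M^+[D'])\le\varepsilon':=(1+Ke^\kappa)\varepsilon+q^2\eta_m.$$

By Lemma 5 again, $\Delta(C^-[D],C^+[D'])\le K(\varepsilon+\varepsilon')$. For $a\not\sim b$, use (1), (9) and $1-e^{-x}\le x$ to get
$$Z_{ab}[S^-D(s)]-Z_{ab}[S^+D'(s)]\le e^{-\gamma s}\,ks\,K(\varepsilon+\varepsilon')\le k\kappa(\varepsilon+\varepsilon').$$
For $a\sim b$, the difference is zero by (9). Summing over the pairs proves the lemma. ∎

### 5.5 Boundary Irrelevance

Let $L=m\ln(2\Lambda)/\gamma$, and define intermediate profiles
$$H_0(s)=E\otimes P\big(\max\{\theta s,\ s-L\}\big),\qquad H_{i+1}=S^+H_i.$$
Then $A_i\preceq H_i\preceq B_i$ for all $i$.

First compare $H_m$ with $A_m$. The profiles $H_0$ and $A_0$ agree for $s\le L$, so (9) gives $\Delta(A_0,H_0)\le q^2e^{-\gamma L}$. Applying Lemma 6 $m$ times,
$$\Delta(A_m,H_m)\le\Lambda^m\big(q^2e^{-\gamma L}+2\eta_m\big)=q^22^{-m}+\frac{2(\Lambda\kappa)^m}{m!}.$$

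Then compare $H_m$ with $B_m$. The profile $H_0$ lags $B_0$ by at most $L$. By Lemma 4, $H_m$ lags $B_m$ by at most $\alpha=(1-\theta)^mL$. Since $H_m$ is the result of a sweep, (7) gives
$$B_m(s)\preceq H_m(s+\alpha)\preceq H_m(s)\otimes P(\alpha).$$
By (1), $Z_{ab}[P(\alpha)]\ge e^{-k\alpha}$. Hence
$$\Delta(H_m,B_m)\le q^2k\alpha\le q^2kLe^{-\theta m}.$$

Since $L=O(m)$ and $\theta/2<\ln2$, the two bounds add up to $\Delta(A_m,B_m)=O(e^{-\theta m/2})$. By (8) and Lemma 6, the same estimate holds for $\Delta(M_R^-,M_R^+)$ whenever $R\ge(m+1)^2$. Take $m=\lfloor\sqrt R\rfloor-1$, and absorb the cases $R<4$ into the constant. This proves (6), and with it Proposition 3. ∎

## 6 LIKELIHOOD AND SAMPLING

In this section, we prove Theorem 3 by the chain rule. The argument uses the fact that Theorem 2 holds at every evidence density.

Visit the nodes of $O$ in random order, and then the other nodes in random order. Equivalently, give the nodes independent uniform times $t_v\in[0,1]$ with $O=\{v:t_v\le p\}$. Let $\sigma_v$ be the law of $X_v$ given the network and the values of the nodes visited earlier.

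Let $\hat\sigma_v$ be the output of $R$ rounds of BP with those values as evidence, if the ball of $v$ is a tree with at most $N$ nodes. Otherwise let $\hat\sigma_v$ be uniform. Put $\tilde\sigma_v=(1-\delta)\hat\sigma_v+\delta/q$. For fixed $R$ and $N$, each $\tilde\sigma_v$ takes constant time to compute, if we maintain the running state frequencies.

Given $t_v=t$, the earlier nodes form an evidence set of density $t$, conditioned not to contain $v$. This conditioning increases the expected error by a factor of at most $1/(1-t)$. By Theorem 2, bounded convergence in $t$, and Lemma 2, we can choose $R$ and then $N$ so that
$$\frac1n\sum_v\mathbb E\|\sigma_v-\hat\sigma_v\|\le\delta^2$$
for all large $n$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\sigma_v\|\tilde\sigma_v)\le\frac q\delta\|\sigma_v-\tilde\sigma_v\|_2^2\le\frac{4q}\delta\big(\|\sigma_v-\hat\sigma_v\|+\delta^2\big).$$
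Therefore
$$\sum_v\mathbb E\,\mathrm{KL}(\sigma_v\|\tilde\sigma_v)\le8q\delta n.\tag{11}$$

The algorithm outputs $\hat P=\prod_{v\in O}\tilde\sigma_v(X_v)$. The terms of (11) with $v\in O$ sum to $\mathbb E\ln(P_O/\hat P)$. As a function of the evidence values, $\hat P$ is a probability distribution. So $\mathbb E[\hat P/P_O]\le1$, and the positive part of $\ln(\hat P/P_O)$ has mean at most $1$. Hence $\mathbb E|\ln(P_O/\hat P)|\le8q\delta n+2$.

The algorithm keeps the observed values and draws each remaining value from $\tilde\sigma_v$, treating the values already drawn as evidence. Given the visiting order, the expected relative entropy is the sum of the remaining terms of (11). By convexity, averaging the output law over the order can only decrease it. Taking $\delta<\min\{1,\varepsilon/(8q)\}$ proves Theorem 3. ∎

## 7 OSCILLATING FREQUENCIES

In this section, we prove Theorem 4. Throughout, $k=4$ and $p=10^{-3}$.

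A state consists of a *clock* in $\mathbb Z_3$ and a *bit* in $\mathbb Z_2$. The table of a node with four parents is specified by a uniformly random *sign* in $\mathbb Z_2$.

- The clock is the winner among the clocks of the first two parents, where $i+1$ beats $i$ and equal clocks are copied.
- If the resulting clock is $0$, the bit is a fair coin, and we call the node a *coin*.
- Otherwise the bit is the sum of the sign and the bits of the last two parents. We call the node a *parity*. It forms a *triple* with those two parents.

The table of a node with fewer than four parents prescribes one clock, chosen uniformly when the table is drawn, and a fair bit. Such nodes also count as coins. The graph and the tables determine all clocks.

### 7.1 The Clock

The clocks form the rock–paper–scissors urn, whose cycling was studied by Laslier and Laslier (2017). We need the following consequence.

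**Lemma 7.** There is $c_0>0$ such that, for infinitely many $y$ and for $n=4y/p^3$, the following event $\mathcal E$ has probability at least $c_0$: at most $py$ of the first $y$ nodes are parities, and at most $p^2n$ of the first $n$ nodes are coins.

*Proof.* The clock frequencies $z(n)$ satisfy a recursion of the form (2), with drift $z_i(z_{i-1}-z_{i+1})$ in coordinate $i$. Let $\varphi_t$ be the flow of this vector field. Doob's and Gronwall's inequalities give, for every fixed $T$ and as $j\to\infty$,
$$\sup_{0\le t\le T}\big|z(\lfloor je^t\rfloor)-\varphi_t(z(j))\big|\to0\quad\text{in probability}.\tag{12}$$

Let $\tau=\ln(4/p^3)$. On the edge $z_2=0$, the ratio $z_0/z_1$ decays as $e^{-t}$. So $\varphi_\tau$ maps $(1-p/2,p/2,0)$ to a point with $z_0<p^2/2$. By continuity, there is an open set $\Omega$ in the interior of the simplex on which $z_0>1-p$ and $\varphi_\tau(z)_0<2p^2/3$. Choose an open ball $\Omega'$ whose closure lies in $\Omega$.

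The flow preserves $I(z)=z_0z_1z_2$. Each level set with $0<I<1/27$ is a closed curve without stationary points, and hence a periodic orbit. Choose a nondegenerate closed interval $J\subset I(\Omega')$. By compactness, all orbits starting in $I^{-1}(J)$ enter $\Omega'$ within a bounded time. Their speed is bounded, so they then remain a fixed distance inside $\Omega$ for a fixed positive time.

The increments of $I(z(j))$ are martingale differences of size $O(1/j)$, plus terms of size $O(1/j^2)$. Every initial sequence of clocks has positive probability. Start at a large time with $I$ near the midpoint of $J$. Doob's inequality shows that $I(z(j))$ stays in $J$ from then on with positive probability.

By (12) and integration over $t$, for every large $j$ there is $y\ge j$ for which $\mathbb P(z(y)\in\Omega)$ is at least a fixed positive constant. Apply (12) again, from time $y$ and with $t=\tau$. Only $O(\ln n)$ nodes have fewer than four parents, in expectation, so the lemma follows. ∎

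### 7.2 Global and Local Inference

Condition on the data that determine the clocks: the numbers of parents, the first two parents of each node, and the tables of the nodes with fewer than four parents. Assume that $\mathcal E$ holds.

First consider the true posterior. Given the whole network, the bits are uniform on an affine space of dimension at most $p^2n$. Let $f(t)$ be the expected fraction of bits that are not determined by evidence of density $t$ on the other nodes. Reveal all nodes at independent uniform times. Each bit that is undetermined at its turn lowers the dimension by one, so $\int_0^1f(t)\,dt\le p^2$. Since $f$ is nonincreasing, $f(p)\le p$. Hence
$$\frac1n\sum_v\mathbb E[\beta_v(X_v)\mid\mathcal E]\ge1-p.\tag{13}$$

Then consider an $R$-local rule. Averaged over the signs, the bits are independent and uniform. The sign of a parity is the sum of the bits in its triple, and the sign of a coin carries no information. So, given the clock data and everything the rule sees, the bit of $v$ is either uniform or determined by linear equations.

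Also condition on the parents of the first $y$ nodes. Let $Y$ be the union of the triples of the parities among these nodes, so that $|Y|\le3py$. Call a node *known* if it lies in $O\cup Y$. A *witness* for $w$ is one of the following:

- the node $w$ itself, if it is known;
- a triple containing $w$ that belongs to a parity $u>y$, together with witnesses for its other two members that are disjoint and avoid $w$.

If the ball of $v$ is a tree and the bit of $v$ is determined, then $v$ has a witness. To see this, suppose $v$ is not known, and take a set of visible triples whose equations, with the evidence, sum to the bit of $v$. Then $v$ lies in an odd number of these triples, and every other unknown node lies in an even number. Start at $v$, and choose a new triple at each unknown node reached. Since the ball is a finite tree, this produces a witness.

Distinct nodes choose their parents independently. So the expected number of witnesses for $w$ of depth at most $r$ is bounded by $N_r(w)$, where $N_0=p+1_Y$ and
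$$N_{r+1}(w)=p+1_Y(w)+(1+o(1))\Big(1_{w>y}\,\overline N_r(w)^2+\sum_{y<u\le n}\frac2u\,N_r(u)\,\overline N_r(u)\Big).$$
Here $\overline N_r(u)$ is the mean of $N_r$ over $1,\dots,u-1$, and $o(1)$ depends only on $y$.

If $N_r\le2p+1_Y$, then $N_r(u)\le2p$ and $\overline N_r(u)\le5p$ for $u>y$. The bracket is then at most $(25+20\tau)p^2<p/2$. By induction, $N_r\le2p+1_Y$ for all $r$, once $y$ is large.

Thus a uniformly random node has a witness with probability at most $5p$. Its ball fails to be a tree with probability $o(1)$ given $\mathcal E$, by the first part of Lemma 2 and because $\mathbb P(\mathcal E)\ge c_0$. The output $\hat\beta_v$ of the rule therefore satisfies
$$\frac1n\sum_v\mathbb E[\hat\beta_v(X_v)\mid\mathcal E]\le\frac12+\frac{5p}2+o(1).$$
Comparing with (13), its average error is at least $0.49\,c_0$ for infinitely many $n$. This proves Theorem 4. ∎

## 8 CONCLUSION

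On random BNs that settle, with a positive density of evidence drawn from the network, a constant number of rounds of Pearl's algorithm achieves any fixed average accuracy. Theorem 4 shows that the absence of short loops does not explain this. The proof also needs the network to obey the same statistical rules at every age.

Our guarantees concern almost all nodes, with $R$ fixed as $n$ grows, and the constants deteriorate quickly as $p$ decreases. We have not treated evidence of vanishing density. The example in Theorem 4 can be solved by Gaussian elimination, so it remains open whether oscillation can make inference hard on average for all efficient algorithms.

## Appendix

### Concavity

We prove Lemma 1. For positive affine functions $x(t)$ and $y(t)$,
$$(\sqrt{xy})''=-\tfrac14\sqrt{xy}\,(x'/x-y'/y)^2.\tag{14}$$
By continuity, it suffices to check concavity at vectors $\ell>0$. Write a direction as $\xi_c=w_c\ell_c$.

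(i) The claim is trivial if $f=0$ or $g=0$. Otherwise let $\mathcal S$ be the set of pairs with $f_cg_d\ne f_dg_c$, and put
$$\Gamma(\ell)=\sum_{(c,d)\in\mathcal S}\sqrt{f_cg_d\ell_c\ell_d},\qquad r_{cd}=\frac{f_cg_d\ell_c\ell_d}{\Psi(\ell)^2}.$$
The numbers $r_{cd}$ sum to one, and $r_{cd}=r_{dc}$ outside $\mathcal S$. So the pairs outside $\mathcal S$ cancel in $\sum r_{cd}(w_c-w_d)$. By (14), Cauchy–Schwarz, and $r_{cd}\le\sqrt{r_{cd}}$,
$$-4\Psi''=\Psi\Big(\sum_{\mathcal S}r_{cd}(w_c-w_d)\Big)^2\le\sum_{\mathcal S}\Psi\sqrt{r_{cd}}\,(w_c-w_d)^2=-4\Gamma''.$$
Thus $\Gamma-\Psi$ is concave. The claim is the inequality $(\Gamma-\Psi)[W]\ge(\Gamma-\Psi)[W']$.

(ii) Let $\Theta(\ell)=\sum_{a,b}\sqrt{\ell_a\ell_b}$. On the simplex, for $\sum_a\xi_a=0$, (14) gives
$$-4\Theta''\ge\sum_{a,b}\ell_a\ell_b(w_a-w_b)^2=2\sum_a\frac{\xi_a^2}{\ell_a}\ge2\|\xi\|_2^2.$$
So $\Theta+\frac14\|\cdot\|_2^2$ is concave there. Under a prior $\mu$, we have $\mathbb E\Theta(\beta)=\sum_{a,b}\sqrt{\mu(a)\mu(b)}\,Z_{ab}[W]$, and likewise for $\beta'$ and $W'$. Since $\beta$ is a conditional expectation of $\beta'$, Jensen's inequality gives
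$$\mathbb E\|\beta'-\beta\|_2^2=\mathbb E\|\beta'\|_2^2-\mathbb E\|\beta\|_2^2\le4\,\mathbb E\big[\Theta(\beta)-\Theta(\beta')\big]\le4\Delta(W,W').$$
Finally, $\|\cdot\|\le\frac12\sqrt q\,\|\cdot\|_2$. ∎

### Neighborhood Limit

We prove Lemma 2. Fix $N$ and $\delta>0$, on which the implied constants may depend, and let $n_0=\lfloor\delta n\rfloor$.

Explore the ball in breadth-first order. To expand $w$, reveal its parent list if it is not yet revealed. Then ask every later node with an unrevealed list whether $w$ is its parent, and reveal the list if so. The unrevealed lists remain independent, each conditioned only to avoid the nodes already expanded.

Suppose that at most $N$ nodes have been found, all greater than $n_0$. Then node $u$ answers yes with probability $k/u+O(n^{-2})$. Up to total variation error $O(1/n)$, a revealed list has length $k$, is uniformly ordered, and has new entries that are independent and uniform among the earlier nodes. A node is met twice with probability $O(1/n)$.

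In the limit, a uniformly chosen earlier node is older by an $\mathrm{Exp}(1)$ amount. Also, the sum of $k/u$ over an interval of ages tends to $k$ times its length. So each expansion converges to the corresponding step in the construction of $T_R(s)$, and the age of the root converges to $\mathrm{Exp}(1)$.

Call the outcome *good* if it is a tree with at most $N$ nodes, all greater than $n_0$, and all its parent lists have length $k$. Since $T_R(s)$ is almost surely finite, the limiting probability of a good outcome tends to one as $N\to\infty$ and $\delta\to0$. This proves the first assertion.

Now suppose the network settles, and condition on a particular good outcome. This event involves only the choice of root and the parent lists of nodes greater than $n_0$. It is therefore independent of $\mu_{n_0}$.

Generate the remaining lists, the tables and the values in increasing order of the nodes. A node whose family is in the ball draws a fresh table and then its value from that table, as in the tree model. Any other node $w$ of the ball has conditional law $F(\mu_{w-1})+O(1/n)$, given everything generated earlier.

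We can thus couple the ball, one node at a time, with the tree model whose parentless nodes have law $\mu_{n_0}$. Averaged over the good outcomes, the probability of a discrepancy is at most
$$N\,\mathbb E\sup_{t\ge n_0}\|F(\mu_t)-\mu_{n_0}\|+O(1/n).$$
This tends to zero, because $\mu_t\to\mu=F(\mu)$ almost surely.

The set $O$ is independent of the network and its values, so $\hat\nu-\mu_{n_0}\to0$ in probability. Finally, $\mu_{n_0}\to\mu$, and for each fixed tree the law of the tree model is continuous in the law of its parentless nodes. Letting $N\to\infty$ and $\delta\to0$ proves the second assertion. ∎
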